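\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}{\mathbf}
\newcommand{\bh}{\hat{\mathbf{b}}}
\newcommand{\ulo}{\underline{\mathbf{u}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Direct Proof of Safety at Convergence for the Online Exponential Barrier Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the safety theorem of Zhang and Zhang for
voltage control with an inaccurate network model. The theorem assumes
linearized power flow, a diagonal positive definite quadratic cost, and
actions with upper bound zero. It states that if the online exponential
barrier method converges under their closed-form barrier weight, then the
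weight is nonnegative and the highest voltage respects its limit. The original
proof builds an ideal equilibrium with monotone operator theory, perturbs its
weight, and compares it with the actual equilibrium. We obtain both
conclusions, with the same safety factor, from one stationarity equation and
the Cauchy--Schwarz inequality. For entrywise nonnegative model estimates, the
argument also removes one of the two terms of the safety factor. A two-bus
example shows that the constant in the remaining term cannot be lowered.
\end{abstract}

\begin{IEEEkeywords}
Barrier Method, Feedback Optimization, Model Inaccuracy, Voltage Control
\end{IEEEkeywords}

\section{Introduction}
\label{Sec:intro}

Solar generation can push the voltages of a distribution feeder above their
limits. Inverters can counter this by curtailing active power and absorbing
reactive power \cite{farivar}. Under a linearized power flow model
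\cite{bolognani} and a quadratic cost, the cheapest correction solves a
quadratic program.

The coefficients of this program are seldom known accurately. One remedy is to
learn them while operating the grid \cite{yeh,dong}. Another is to keep an
approximate model and feed measured voltages into an optimization algorithm
\cite{dallanese,hauswirth}. For penalty-based controllers of the second kind,
Colombino, Simpson-Porco and Bernstein \cite{colombino} describe the
closed-loop equilibria by a variational inequality (VI). Their voltage limits
are soft, so an equilibrium may violate them.

Zhang and Zhang \cite{zhang} use an exponential penalty, familiar from the
exponential method of multipliers \cite{tseng}, and compute its weight from
the estimated model and an error bound. Their main result
\cite[Theorem~3]{zhang} says that this weight makes the highest voltage safe
at convergence.\footnote{We follow the revised text of \cite{zhang}, in which
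Theorem~3 places the barrier at one attention node and is conditional on
convergence. The first arXiv version has a differently formulated statement,
with several barriers and a claim of convergence, which we do not address.}
Their proof, the only earlier one we know, has four stages. It defines an
ideal weight that depends on the true model. It then proves a separate
theorem, using monotone operators and an analysis of saturation, which places
the ideal equilibrium exactly on the voltage limit. Next, a first-order
perturbation analysis compares the ideal and the computed weights. Finally,
the two equilibria are compared coordinate by coordinate.

In this work, we prove the same theorem without these four stages. The setting
is unchanged: linearized power flow, a diagonal positive definite quadratic
cost, upper action bounds equal to zero, and a limit at which the weight
formula is defined. Our observation is that the nominal weight is a multiple
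of the violation that the estimated model predicts when only the saturated
actions are applied. Substituting the stationarity equation into the voltage
equation then shows that the true violation $g$ satisfies
\[
g\le C\,(1-\exp(\beta g)),\qquad C\ge0,\quad \beta\ge0,
\]
which is impossible for $g>0$.

The algorithm, the safety factor and the theorem are due to \cite{zhang}. That
paper also bounds the model error by Cauchy--Schwarz, and uses the fact that a
violation makes the exponential exceed one. The principle that a large enough
penalty weight enforces a constraint is classical \cite{bertsekas}, as is the
protection of an uncertain linear constraint by a norm margin \cite{bental}.
Our contribution is the direct argument, which invokes none of these results.

Section~\ref{Sec:problem} fixes the model, and Section~\ref{Sec:alg} recalls
the controller. Section~\ref{Sec:theory} proves the safety theorem and reduces
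the safety factor for nonnegative estimates. Section~\ref{Sec:example} tests
the reduced factor on an example, and Section~\ref{Sec:conclu} concludes.

\section{Modeling and Problem Formulation}
\label{Sec:problem}

\subsection{Modeling of distribution systems}

Take a radial feeder with a slack bus and $n$ further buses. Let
$\mb u\in\R^{2n}$ collect the active and reactive power adjustments of the
inverters. The linearized voltage deviations are
\begin{align}
\mb x=\mb B\mb u+\mb e,\qquad \mb B=[\mb R\ \ \mb X]\in\R^{n\times 2n},
\label{model}
\end{align}
where $\mb e$ is the deviation without control. The only property of the
resistance and reactance matrices that we need is $\mb B\ge0$. Throughout,
inequalities between vectors or matrices are entrywise, vector norms are
Euclidean, and matrix norms are spectral.

The controller knows an estimate $\hat{\mb B}$ with
$\|\mb B-\hat{\mb B}\|\le\epsilon_B$. Hence the rows $\mb b_i^T$ and $\bh_i^T$
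of the two matrices satisfy
\begin{align}
\|\mb b_i-\bh_i\|\le\epsilon_B .
\label{error}
\end{align}

\subsection{Optimal voltage control}

With voltage limits $\bar{\mb x}$, the overvoltage problem is
\begin{align}
\underset{\mb u\in U}{\text{minimize}}\quad \tfrac12\mb u^T\mb Q\mb u
\qquad\text{subject to}\quad \mb B\mb u+\mb e\le\bar{\mb x}.
\label{problem}
\end{align}
Here $U=[\ulo,\mb 0]$ is the box of admissible actions. Its upper bound is
zero, as required in \cite[Theorem~3]{zhang}. In particular,
$\|\mb u\|\le\|\ulo\|$ for all $\mb u\in U$.

\section{Algorithm}
\label{Sec:alg}

The controller of \cite{zhang} is activated when the highest uncontrolled
voltage reaches its limit. It places a barrier of weight $\alpha_i^s$ and
fixed curvature $\beta_i\ge0$ at the \emph{attention node}
$i\in\arg\max_j x_j$, and gives all other nodes weight zero. From the measured
voltage $x_i=\mb b_i^T\mb u+e_i$ it forms
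\begin{align}
F(\mb u\,|\,\alpha^s)=\mb Q\mb u+\alpha_i^s
\exp\big(\beta_i(x_i-\bar x_i)\big)\,\bh_i .
\label{field}
\end{align}
The next setpoint is $\mb u-\eta F(\mb u\,|\,\alpha^s)$, saturated to the box
$U$, where $\eta>0$ is the step-size.

The weight is updated to follow the attention node and the saturation. Let
$A=\{j:\underline u_j<u_j<0\}$ be the set of unsaturated actions and $S$ its
complement. As subscripts, these sets select subvectors and principal
submatrices. The nominal weight $\hat\alpha_i$ is defined by
\begin{align}
\begin{bmatrix}\mb Q_A&\bh_{i,A}\\ \bh_{i,A}^T&0\end{bmatrix}
\begin{bmatrix}\mb z\\ \hat\alpha_i\end{bmatrix}
=\begin{bmatrix}\mb 0\\ \bar x_i-\hat e_{i,A}\end{bmatrix},
\label{system}
\end{align}
where the offset $\hat e_{i,A}=e_i+\bh_{i,S}^T\mb u_S$ accounts for the
saturated actions (see Remark~\ref{rem:sign} on its sign). Put
\begin{align}
\mb w=\mb Q_A^{-1}\bh_{i,A},\qquad d=\bh_{i,A}^T\mb w .
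\label{wd}
\end{align}
The first row of \eqref{system} gives $\mb z=-\hat\alpha_i\mb w$, so the
second row reads
\begin{align}
d\hat\alpha_i=\bh_{i,S}^T\mb u_S+e_i-\bar x_i .
\label{nominal}
\end{align}
The implemented weight adds a safety factor:
\begin{align}
\alpha_i^s=\hat\alpha_i+\gamma^s,\qquad
\gamma^s=\frac{\epsilon_B}{d}\big(\|\ulo\|+\|\mb w\|\,|\hat\alpha_i|\big).
\label{gamma}
\end{align}
Here, as in \cite{zhang}, the weight is defined only if $d\ne0$, which
requires $A\neq\emptyset$. For positive definite $\mb Q$, we then have $d>0$.

\section{Safety Guarantee}
\label{Sec:theory}

We first state the assumption on the cost, which combines Assumptions~1 and~2
of \cite{zhang}, and the notion of convergence used in the proof there.

\begin{assumption}
\label{ass}
The matrix $\mb Q$ is diagonal and positive definite.
\end{assumption}

\begin{definition}
A setpoint $\mb u^s\in U$ is a \emph{converged point} if
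\begin{align}
F(\mb u^s\,|\,\alpha^s)^T(\mb v-\mb u^s)\ge0
\qquad\text{for all }\mb v\in U,
\label{VI}
\end{align}
where $\alpha_i^s$ is the weight \eqref{gamma} for the attention node $i$ and
the unsaturated set $A$ of $\mb u^s$.
\end{definition}

Condition \eqref{VI} says that the saturated update leaves $\mb u^s$ fixed.
The following is \cite[Theorem~3]{zhang}.

\begin{theorem}
\label{main}
(Safety guarantee) Under Assumption~\ref{ass}, with $U=[\ulo,\mb 0]$,
$\mb B\ge0$, $\|\mb B-\hat{\mb B}\|\le\epsilon_B$ and any fixed
$\beta\in\R^n_+$, every converged point $\mb u^s$ satisfies
\[
\alpha_i^s\ge0\qquad\text{and}\qquad \mb b_i^T\mb u^s+e_i-\bar x_i\le0
\]
at its attention node $i$.
\end{theorem}

\begin{proof}
We drop the indices $i$ and $s$, and write $g=\mb b^T\mb u+e-\bar x$. An
unsaturated action can be moved in both directions, so \eqref{VI} gives
$F_A=\mb 0$. Since $\mb Q$ is diagonal, this means
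\begin{align}
\mb u_A=-\alpha\exp(\beta g)\,\mb w .
\label{stationary}
\end{align}

Suppose that $\alpha<0$. Since $\mb u_A<0$, \eqref{stationary} gives
$\mb w<0$, and so $\mb b_A^T\mb w\le0$. By \eqref{error},
\[
d=\bh_A^T\mb w\le(\bh_A-\mb b_A)^T\mb w\le\epsilon_B\|\mb w\| .
\]
Then \eqref{gamma} gives $\gamma\ge|\hat\alpha|$, which contradicts
$\hat\alpha+\gamma<0$. Thus $\alpha\ge0$.

Next, $(\mb b-\bh)^T\mb u\le\epsilon_B\|\ulo\|\le d\gamma$ by \eqref{error}
and \eqref{gamma}. Together with \eqref{stationary} and \eqref{nominal}, this
yields, term by term,
\begin{align}
g&=\bh_A^T\mb u_A+\big(\bh_S^T\mb u_S+e-\bar x\big)+(\mb b-\bh)^T\mb u
\nonumber\\
&\le-d\alpha\exp(\beta g)+d\hat\alpha+d\gamma \nonumber\\
&=d\alpha\,\big(1-\exp(\beta g)\big).
\label{key}
\end{align}
If $g>0$, the last expression is at most zero, a contradiction. Thus $g\le0$.
\end{proof}

When all buses share one limit, Theorem~\ref{main} makes all of them safe,
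because node $i$ has the highest voltage. The proof does not use how $i$ was
chosen. For unequal limits, choosing $i\in\arg\max_j(x_j-\bar x_j)$ therefore
protects every bus as well.

The proof also separates the two terms of $\gamma^s$. The first absorbs the
model error in \eqref{key}. The second is used only to keep the weight
nonnegative, and it does so whatever the signs of the entries of
$\hat{\mb B}$. If $\hat{\mb B}\ge0$, as the proof in \cite{zhang} assumes,
the second term can be deleted.

\begin{corollary}
\label{cor}
(Reduced safety factor) If in addition $\hat{\mb B}\ge0$, then
Theorem~\ref{main} remains true when the controller replaces $\gamma^s$ by any
\[
\gamma\ge\gamma^0:=\epsilon_B\|\ulo\|/d .
\]
\end{corollary}

\begin{proof}
Now $\mb w\ge0$, while $A\ne\emptyset$ and $\mb u_A<0$. Hence
\eqref{stationary} forces $\alpha>0$. The derivation of \eqref{key} needs only
$d\gamma\ge\epsilon_B\|\ulo\|$.
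\end{proof}

We close the section with two remarks on the weight formula. Neither is used
above.

\begin{remark}
\label{rem:sign}
(Sign of the offset) The offset is printed in \cite{zhang} with the saturated
terms subtracted, $\hat e_{i,A}=e_i-\bh_{i,S}^T\mb u_S$, whereas \eqref{model}
calls for a plus sign. Theorem~\ref{main} holds with either sign. The proof of
$\alpha\ge0$ does not use the value of $\hat\alpha$. If $u_j<0$, then
\eqref{VI} gives $Q_{jj}u_j+\alpha\exp(\beta g)\hat b_j\ge0$, which forces
$\hat b_j>0$. Therefore $\bh_S^T\mb u_S\le0$. With the printed sign we get
$\bh_S^T\mb u_S+e-\bar x\le d\hat\alpha$, which suffices for \eqref{key}.
\end{remark}

\begin{remark}
(Full saturation) If $A=\emptyset$, formula \eqref{gamma} defines no weight,
and an implementation must supply one. Any positive weight is then safe,
provided that $\bh_i>0$ and \eqref{problem} is feasible. Indeed, let $\mb u$
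be a fully saturated solution of \eqref{VI} for that weight. A coordinate with
$u_j=0>\underline u_j$ would have $F_j>0$, contrary to \eqref{VI}. So
$\mb u=\ulo$, which minimizes every voltage over $U$ because $\mb B\ge0$.
\end{remark}

\section{A Two-Bus Example}
\label{Sec:example}

We show by an exact calculation that $\gamma^0$ in Corollary~\ref{cor} cannot
be replaced by $\theta\gamma^0$ for any constant $\theta\in[0,1)$.

\subsection{Setup}

Let $n=1$, $\mb Q=\mb I$, $\ulo=-(1,1)^T$, $\mb B=[1\ \ 1]$,
$\hat{\mb B}=[2\ \ 2]$ and $\epsilon_B=\sqrt2$. The curvature $\beta_1\ge0$ is
arbitrary. Set the uncontrolled violation to $h=e_1-\bar x_1=1+\theta$.
Problem \eqref{problem} is feasible because $h<2$. When both actions are
unsaturated, we have $d=8$, $\hat\alpha_1=h/8$ and $\gamma^0=1/4$.

\subsection{Result on safety}

Use the weight $\hat\alpha_1+\theta\gamma^0=(h+2\theta)/8$. At
$\mb u=-t(1,1)^T$ the violation is $h-2t$, and both entries of $F$ equal
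\[
f(t)=-t+\frac{h+2\theta}{4}\exp\big(\beta_1(h-2t)\big).
\]
We have $f(0)>0$ and $f(h/2)=(\theta-1)/4<0$, so $f$ vanishes at some
$t\in(0,h/2)\subset(0,1)$. The corresponding setpoint is unsaturated and
satisfies \eqref{VI}, yet its violation $h-2t$ is positive.

\section{Conclusion}
\label{Sec:conclu}

We proved the safety theorem of Zhang and Zhang, under its original hypotheses
and with its original safety factor, by working only at the converged point.
Stationarity of the unsaturated actions reduces the voltage bound to the
scalar inequality \eqref{key}. For nonnegative model estimates, the same
inequality shows that the factor $\epsilon_B\|\ulo\|/d$ suffices, and the
example shows that no smaller constant multiple of it does in general. Like
the original theorem, these results concern the limit only. They do not
establish convergence of the controller or safety of its intermediate
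iterates.

\end{document}
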